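\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\title{Short Proofs of the Error Bounds for\\ Prediction with Limited Selectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\U}{\widetilde{U}}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Var}[1]{\operatorname{Var}\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\maketitle

\begin{abstract}
In Prediction with Limited Selectivity (PLS), a forecaster watches an arbitrary bounded sequence and predicts its average over a future window, which must begin at one of $m$ permitted times. Liu and Qiao~\cite{LQ25} proved that the optimal squared error lies between $\Omega(\max\{1/\U^2, 1/\log m\})$ and $O(1/\log\U)$, where $\U$ is the approximate uniformity of the instance. We give short, self-contained proofs of these bounds. For the upper bound, we delay Drucker's forecaster until the next permitted time. Both lower bounds come from a single sequence built from products of i.i.d.\ signs, which also improves $1/\U^2$ to the optimal $1/\U$. As a by-product, we determine the optimal error on every instance up to a constant factor.
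\end{abstract}

\section{Introduction}\label{sec:introduction}
A forecaster is shown $n$ numbers in $[0,1]$, one at a time. At a moment of their choice, they name a window of upcoming entries and guess its average. Drucker~\cite{Drucker13} showed that an expected squared error of $O(1/\log n)$ is achievable on every sequence, and Qiao and Valiant~\cite{QV19} showed that this rate is optimal. What happens if the forecast may be issued only at certain times?

Liu and Qiao~\cite{LQ25} introduced this question. Their main result is a pair of upper and lower bounds that hold for every set of permitted times. These times cut the horizon into blocks of unequal lengths, and most of the work in their proofs goes into arranging the blocks in balanced groups.

In this paper, we show that no such arrangement is needed: it suffices to halve time intervals at their midpoints, wherever the blocks happen to end. This yields the following:
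\begin{itemize}[leftmargin=*]
    \item A proof of the upper bound that consists of a telescoping sum and a geometric series.
    \item A proof of both lower bounds, one of them strengthened, from one variance computation and two counting estimates.
    \item A complexity measure that gives matching bounds on all instances, which answers an open question of~\cite{LQ25}.
\end{itemize}

\subsection{Problem Formulation}\label{sec:setup}
We use the model of~\cite{LQ25}, with entries indexed from $0$. All intervals are sets of integers. For a sequence $x$ and a non-empty interval $I$, we write $\mu(I) \coloneqq \frac{1}{|I|}\sum_{s \in I}x_s$. When $|I|$ is even, $I^-$ and $I^+$ denote the left and right halves of $I$.

\begin{definition}[Prediction with limited selectivity]
    An instance is a length $n$ together with a non-empty set $\calT \subseteq [0,n)$ of \emph{stopping times}, both known to the forecaster. A sequence $x = (x_0, \ldots, x_{n-1}) \in [0,1]^n$ is fixed in advance and revealed in order. At exactly one time $t \in \calT$, knowing only $x_{<t} \coloneqq (x_0, \ldots, x_{t-1})$, the forecaster outputs a non-empty window $W = [t,t+w) \subseteq [0,n)$ and a number $\hat\mu$. These choices may be adaptive and randomized. The \emph{worst-case error} of the forecaster is $\sup_x\Ex{(\hat\mu - \mu(W))^2}$.
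\end{definition}

Entries before $\min\calT$ belong to no window. A forecaster can ignore them and an adversary can set them to zero, so we delete them and assume that $0 \in \calT$.

\begin{definition}[Blocks and approximate uniformity]
    Let $0 = t_1 < \cdots < t_m$ be the stopping times, and put $t_{m+1} = n$. The $i$-th \emph{block} is $B_i \coloneqq [t_i,t_{i+1})$, and its length is $l_i$. We identify the instance with $\calL = (l_1, \ldots, l_m)$. Its \emph{approximate uniformity} is
    \[
        \U = \U(\calL) \coloneqq \max_{1 \le i \le j \le m}\frac{l_i + \cdots + l_j}{\max\{l_i, \ldots, l_j\}} \ge 1.
    \]
\end{definition}

Inside asymptotic notation, $\log z$ stands for $\max\{1,\log_2 z\}$.

\subsection{Our Results}\label{sec:results}
\paragraph{Instance-dependent error bounds.} We first recover the upper bound of~\cite[Theorem~1]{LQ25}.

\begin{theorem}\label{thm:upper}
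    Every PLS instance admits a forecaster with worst-case error $O(1/\log\U)$. When $\U \ge 2$, the error is at most $5/\lfloor\log_2\U\rfloor$.
\end{theorem}

The original proof merges the blocks greedily into groups of comparable lengths, reduces to the merged instance, and analyzes a length-weighted recursive sampler by induction. In Section~\ref{sec:upper}, we sample a window as if every time were permitted, and then wait for a stopping time.

Next, we recover the lower bound of~\cite[Theorem~2]{LQ25}, with $1/\U$ in place of $1/\U^2$.

\begin{theorem}\label{thm:lower}
    On every PLS instance with $m$ blocks, every forecaster has worst-case error at least
    \[
        \frac{1}{512\min\{12\U,\ \log_2 m + 3\}} = \Omega\left(\max\left\{\frac{1}{\U}, \frac{1}{\log m}\right\}\right).
    \]
\end{theorem}

The original proof uses a separate distribution for each term. For $1/\log m$, it builds a length-balanced tree with binary and ternary nodes, tunes the noise at each node to the size of its subtree, and locates a suitable edge through a nested case analysis. In Section~\ref{sec:lower}, we split at midpoints and use the same noise at every node. The resulting tree can be much deeper than $\log m$, but only its \emph{average} depth affects the argument. The dependence on $\U$ is now the best possible, because~\cite[Appendix~D]{LQ25} gives instances with arbitrarily large $\U$ and error $O(1/\U)$.

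\paragraph{Dyadic depth.} The average depth is measured as follows.

\begin{definition}\label{def:depth}
    A \emph{dyadic interval} has the form $[a2^h,(a+1)2^h)$ for integers $a,h \ge 0$. It is \emph{occupied} if it contains a stopping time. The \emph{dyadic depth} of an instance is
    \[
        D = D(\calL) \coloneqq \max_{\text{dyadic } K \subseteq [0,n)}\ \frac{1}{|K|}\sum_{\text{occupied dyadic } I \subseteq K}|I|.
    \]
\end{definition}

Taking $K = \{0\}$ shows that $D \ge 1$. We obtain Theorem~\ref{thm:lower} from a lower bound of $\Omega(1/D)$, and this bound is always tight.

\begin{theorem}\label{thm:tight}
    On every PLS instance, the optimal worst-case error lies between $\frac{1}{512D}$ and $\frac{20}{D}$.
\end{theorem}

We complete the proof of Theorem~\ref{thm:tight} in Appendix~\ref{sec:tight}. The proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower} use neither the appendix nor any cited result.

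\subsection{Related Work}
The closest work is~\cite{LQ25}, which is the source of the model, the measure $\U$, and the bounds that we reprove. Its discussion also suggests that a sharper analysis should let the forecaster skip some blocks at an additive cost in error. Our waiting step is one way of doing so.

Choosing a random scale and predicting one half of an interval from the other is due to Drucker~\cite{Drucker13}, as is the second-moment analysis of that strategy. The outline of our variance bound follows Qiao and Valiant~\cite{QV19}: place noise on a tree, find a dyadic interval that covers a quarter of the window, and condition on everything outside a subtree. We replace their level-dependent noise with the standard broadcast process on a tree; see, e.g.,~\cite{EKPS00}.

In harmonic analysis, $D$ is known as the Carleson packing constant of the occupied intervals~\cite{LN15}, and a bound on $\U$ is a porosity condition on $\calT$. The link between porosity and Carleson packing is well established~\cite{BNT17,Vasin24}. The inequality $D \le 12\U$ below is a discrete, quantitative form of that link, which we prove directly.

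\section{Instance-Dependent Upper Bound}\label{sec:upper}
\subsection{A Delayed Forecaster}
If $\U < 2$, the trivial error bound of $1$ suffices, so let $k \coloneqq \lfloor\log_2\U\rfloor \ge 1$. Take a run of consecutive blocks that attains $\U$, and let $M$ be the length of its longest block. The run has $\U M \ge 2^kM$ timesteps; let $R$ consist of the first $2^kM$. Each block of the run begins with a stopping time and has length at most $M$, so any $M$ consecutive timesteps of $R$ include a stopping time.

For $0 \le j \le k$, cut $R$ into intervals of length $2^jM$, called the \emph{level-$j$ cells}. The forecaster proceeds as follows:
\begin{enumerate}[leftmargin=*]
    \item Draw $j \in \{0,\ldots,k-1\}$ uniformly, and then draw a level-$(j+1)$ cell $I$ uniformly.
    \item Wait until the first stopping time $t$ in $I^+$. Output the window $W \coloneqq I^+ \cap [t,n)$ and the forecast $\mu(I^-)$.
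\end{enumerate}

\subsection{Error Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
    Let $\theta \coloneqq |I^+ \setminus W|/|I^+|$ be the fraction of $I^+$ spent waiting. Then $\mu(I^+) = (1-\theta)\mu(W) + \theta z$ for some $z \in [0,1]$. Thus $|\mu(I^+) - \mu(W)| \le \theta$, and
    \begin{equation}\label{eq:split}
        (\mu(I^-) - \mu(W))^2 \le 2(\mu(I^-) - \mu(I^+))^2 + 2\theta^2.
    \end{equation}
    The wait is shorter than $M$, so $\theta \le 2^{-j}$. Also, since $\mu(I)$ is the mean of $\mu(I^-)$ and $\mu(I^+)$,
    \begin{equation}\label{eq:halves}
        (\mu(I^-) - \mu(I^+))^2 = 4\left(\frac{\mu(I^-)^2 + \mu(I^+)^2}{2} - \mu(I)^2\right).
    \end{equation}
    Let $Q_j$ be the average of $\mu(C)^2$ over the level-$j$ cells $C$. Given $j$, the expectation of~\eqref{eq:halves} is $4(Q_j - Q_{j+1})$. The expected error is therefore at most
    \[
        \frac{1}{k}\sum_{j=0}^{k-1}\left[8(Q_j - Q_{j+1}) + 2\cdot 4^{-j}\right]
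        \le \frac{8(Q_0 - Q_k) + 8/3}{k}
        \le \frac{5}{k},
    \]
    where the last step uses $Q_0 - Q_k \le \mu(R) - \mu(R)^2 \le 1/4$.
\end{proof}

\section{Instance-Dependent Lower Bounds}\label{sec:lower}
\subsection{Hard Sequence via Random Signs}
\begin{definition}[Hard sequence]\label{def:hard}
    Start from a dyadic interval that contains $[0,n)$, and keep halving every occupied interval of length at least $2$. The intervals encountered are the \emph{nodes} of a binary tree. Give each node $I$ an independent sign $\xi_I \in \{-1,1\}$ with mean $\rho \coloneqq 1 - \frac{1}{2D}$, and set
    \[
        x_s \coloneqq \frac12 + \frac12\prod_{\text{nodes } I \ni s}\xi_I \ \in\ \{0,1\}
        \qquad\text{for } s \in [0,n).
    \]
\end{definition}

In every window, some sign that has not affected the past has a constant influence on the average.

\begin{lemma}\label{lemma:variance}
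    For every window $W = [t,t+w) \subseteq [0,n)$ with $t \in \calT$, we have $\Var{\mu(W) \mid x_{<t}} \ge \frac{1}{512D}$. Consequently, every forecaster has worst-case error at least $\frac{1}{512D}$.
\end{lemma}

\begin{proof}
    Any $2^{h+1}-1$ consecutive timesteps include a dyadic interval of length $2^h$, so $W$ contains a dyadic interval $K$ with $|K| \ge w/4$. Let $J$ be the smallest node that contains $K$. Then $J = K$ or $J$ is unoccupied, since otherwise a half of $J$ would be a smaller such node. Either way, $J$ has no element before $t$: an unoccupied $J$ meets $W$ but does not contain $t$.

    For $s \in J$, let $d(s)$ count the nodes strictly below $J$ that contain $s$. If $J$ is unoccupied, then $d(s) = 0$. If $J = K$, the parents of these nodes are $d(s)$ distinct occupied dyadic subintervals of $K$ that contain $s$. In both cases, Definition~\ref{def:depth} gives
    \begin{equation}\label{eq:average-depth}
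        \sum_{s \in K}d(s) \le D|K|.
    \end{equation}

    Let $\calG$ be the collection of signs outside the subtree rooted at $J$. It determines every $x_s$ with $s \notin J$, and in particular $x_{<t}$. It also determines the product $\sigma \in \{-1,1\}$ of the signs strictly above $J$. Averaging over the signs strictly below $J$ gives
    \[
        \Ex{\mu(W) \mid \calG,\xi_J} = a + b\,\sigma\xi_J,
        \qquad\text{where}\quad
        b \coloneqq \frac{1}{2w}\sum_{s \in J \cap W}\rho^{d(s)}
    \]
    and $a$ depends only on $\calG$. Since $K \subseteq J \cap W$ and $\rho > 0$, Bernoulli's inequality and~\eqref{eq:average-depth} give
    \[
        b \ge \frac{1}{2w}\sum_{s \in K}\left(1 - \frac{d(s)}{2D}\right) \ge \frac{|K|}{4w} \ge \frac{1}{16}.
    \]
    The sign $\xi_J$ is independent of $\calG$ and has variance $1 - \rho^2 \ge \frac{1}{2D}$. By the law of total variance, $\Var{\mu(W) \mid \calG} \ge \frac{b^2}{2D} \ge \frac{1}{512D}$. As $x_{<t}$ is a function of $\calG$, the same law gives $\Var{\mu(W) \mid x_{<t}} \ge \frac{1}{512D}$.

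    Finally, fix the internal randomness of a forecaster. Whether it outputs the window $[t,t+w)$, and what it then predicts, are determined by $x_{<t}$. Hence its expected error is at least $\frac{1}{512D}$ conditioned on each window that it may output. Averaging over the windows and the internal randomness, we conclude that some realization of $x$ forces an expected error of at least $\frac{1}{512D}$.
\end{proof}

\subsection{Bounding the Dyadic Depth}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
    By Lemma~\ref{lemma:variance}, it suffices to show that $D \le \log_2 m + 3$ and $D \le 12\U$. Let $K$ attain the maximum in Definition~\ref{def:depth}.

    \paragraph{In terms of the number of blocks.} At most $\min\{2^j,m\}$ dyadic subintervals of $K$ of length $2^{-j}|K|$ are occupied. Hence
    \[
        D \le \sum_{j \ge 0}\min\{1, m2^{-j}\} \le \lceil\log_2 m\rceil + 2 \le \log_2 m + 3.
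    \]

    \paragraph{In terms of approximate uniformity.} Charge the length of each occupied dyadic $I \subseteq K$ to a block $B_i$ that maximizes $|B_i \cap I|$. Since $I$ consists of a possibly empty run of whole blocks and at most two partial blocks,
    \[
        |I| \le (\U + 2)\,|B_i \cap I| \le 3\U\,|B_i \cap K|.
    \]
    An occupied interval that meets $B_i$ contains $t_i$ or $t_{i+1}$, so at most two intervals of each length are charged to $B_i$. These lengths are powers of two, so the total charge to $B_i$ is at most $2\cdot 2\cdot 3\U\,|B_i \cap K|$. Summing over $i$ gives $D|K| \le 12\U|K|$.
\end{proof}

\section{Discussion}\label{sec:discussion}
Liu and Qiao also estimate $m$ and $\U$ for randomly generated stopping time sets. Those estimates do not involve forecasters, and we have not revisited them. They combine with Theorems~\ref{thm:upper} and~\ref{thm:lower} exactly as they do with the original bounds.

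The forecaster behind Theorem~\ref{thm:tight} picks its window before seeing any data. Thus, on every instance, choosing the window adaptively improves the worst-case error by at most a constant factor. We have not optimized the constants, and it would be interesting to determine how large this factor can be.

\appendix
\section{Proof of Theorem~\ref{thm:tight}}\label{sec:tight}
The lower bound is Lemma~\ref{lemma:variance}. For the upper bound, we use the delayed forecaster of Section~\ref{sec:upper} with a different distribution of $I$.

\begin{proof}[Proof of the upper bound]
    We may assume that $D \ge 20$, since an error of at most $1$ is always achievable. Let $K$ attain the maximum in Definition~\ref{def:depth}. Let $\calF$ be the family of dyadic $I \subseteq K$ such that $|I| \ge 2$ and $I^+$ is occupied, and put $Z \coloneqq \sum_{I \in \calF}|I|$. The forecaster draws $I \in \calF$ with probability $|I|/Z$ and then performs Step~2 of Section~\ref{sec:upper}. Write $\theta_I$ for the fraction of $I^+$ that precedes its first stopping time. By~\eqref{eq:split}, the expected error is at most
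    \begin{equation}\label{eq:tight}
        \frac{2}{Z}\left[\sum_{I \in \calF}|I|\,(\mu(I^-) - \mu(I^+))^2 + \sum_{I \in \calF}|I|\,\theta_I^2\right].
    \end{equation}

    \paragraph{The normalizing constant.} An occupied dyadic $I \subseteq K$ outside $\calF$ is either a singleton, or has a maximal unoccupied dyadic interval as its right half. These singletons and right halves are pairwise disjoint, so the intervals $I$ in question have total length at most $2|K|$. Hence $Z \ge (D-2)|K| > 0$.

    \paragraph{The first sum.} By~\eqref{eq:halves}, the term for $I$ equals $4\left(|I^-|\,\mu(I^-)^2 + |I^+|\,\mu(I^+)^2 - |I|\,\mu(I)^2\right)$. Extending the sum to all dyadic $I \subseteq K$ with $|I| \ge 2$ can only increase it. It then telescopes to
    \[
        4\left(\sum_{s \in K}x_s^2 - |K|\,\mu(K)^2\right) \le 4|K|\left(\mu(K) - \mu(K)^2\right) \le |K|.
    \]

    \paragraph{The second sum.} If $\theta_I > 0$, the first stopping time in $I^+$ is $t_{i+1}$ for some $i \ge 1$, and the timesteps spent waiting lie in $B_i \cap K$. Fix $i$ and let $g \coloneqq |B_i \cap K|$. For each power of two $\ell$, at most one $I$ has $|I^+| = \ell$ and $t_{i+1} \in I^+$. If $t_{i+1}$ is the first stopping time in this $I^+$, then $\theta_I \le \min\{1,g/\ell\}$. The terms associated with $i$ therefore add up to at most
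    \[
        \sum_{\ell \le g}2\ell + \sum_{\ell > g}\frac{2g^2}{\ell} \le 8g,
    \]
    where $\ell$ ranges over powers of two. Summing over $i$ bounds the second sum by $8|K|$.

    \medskip
    Substituting the three estimates into~\eqref{eq:tight} bounds the error by $18/(D-2)$, which is at most $20/D$ because $D \ge 20$.
\end{proof}

\end{document}
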